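# The Number of Rows Needed for Hereditary Stability of Projected Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection of a linear system $x=Ax+b$ on an $s$-dimensional subspace $S$, when the absolute row sums of $A$ are at most $\alpha<1$. We ask how many rows the projection weights must retain for the projected Jacobi method to converge on every subspace of $S$. With $H=1/(1-\alpha)$, the worst-case number is $s\min\{s,H\}$, up to absolute constants. The same number is needed to make the matrix of the temporal difference method negative definite. If each row of $A$ has at most one nonzero component, the number falls to $s\min\{s,\sqrt H\}$, up to a factor $O(\log^2 2H)$. With two nonzero components per row, the saving is at most logarithmic in $H$.

**Contents**

1. Introduction
2. Stable Sampling Distributions
3. Lower Bounds
4. Construction of Contractive Distributions
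5. Deterministic Systems
6. Multistep Versions
7. Conclusions
8. References

## 1. INTRODUCTION

This paper concerns the approximate solution of a system

$$x=T(x)=Ax+b, \tag{1.1}$$

where $A$ is an $n\times n$ matrix, $n$ is very large, and for some $\alpha\in(0,1)$,

$$\sum_{j=1}^n|a_{ij}|\le\alpha,\qquad i=1,\ldots,n. \tag{1.2}$$

The standard instance is policy evaluation in discounted dynamic programming (DP), where $A=\alpha P$ and $P$ is a transition probability matrix. We write $\epsilon=1-\alpha$, and we call $H=1/\epsilon$ the horizon.

The solution is approximated in a subspace $S=\{\Phi r\mid r\in\Re^s\}$, where $\Phi$ has rank $s$, by solving

$$\Phi r=\Pi T(\Phi r). \tag{1.3}$$

Here $\Pi$ is the projection on $S$ with respect to $\|x\|_\xi^2=\sum_i\xi_ix_i^2$, and $\xi$ is a probability distribution. The associated projected Jacobi method is $\Phi r_{t+1}=\Pi T(\Phi r_t)$.

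A poor choice of $\xi$ can make this method and the temporal difference method TD(0) diverge (Baird [Bai95], Tsitsiklis and Van Roy [TsV97]). Bertsekas and Yu [BeY07], who extended these methods to signed matrices, gave a safe choice. If $|A|\le\alpha P$ and $\xi$ is a positive invariant distribution of $P$, then $\Pi T$ is a contraction, whatever the subspace.

Such a distribution gives weight to all $n$ rows. The equations that are actually solved, such as Eqs. (2.9) and (2.10) of [BeY07], contain only the rows that have been visited. They are instances of Eq. (1.3) in which $\xi$ has small support. We ask *how small the support can be, if the rows and their weights are chosen in the best possible way, with full knowledge of $A$ and $\Phi$*.

We call $\xi$ *admissible* if $\|\cdot\|_\xi$ is a norm on $S$. This makes $\Pi$ well defined, and requires at least $s$ rows. An admissible $\xi$ is said to be:

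(a) *Contractive*, if $\|Av\|_\xi<\|v\|_\xi$ for all nonzero $v\in S$.

(b) *Hereditarily stable*, if for every subspace $V\subset S$, with corresponding projection $\Pi_V$, the spectral radius of $\Pi_VA$ is less than 1. The projected Jacobi method then remains convergent when basis functions are dropped or merged.

(c) *Definite*, if the TD(0) matrix $C=\Phi'\Xi(A-I)\Phi$, where $\Xi=\mathrm{diag}(\xi)$, satisfies $r'Cr<0$ for all $r\ne0$.

Each property implies the next, and the distribution of [BeY07] has all three. The following table gives our bounds on the smallest support, in the worst case over $n$, $A$, and $S$. The lower bounds apply to all three properties, and $c>0$ is an absolute constant.

| Nonzero components per row of $A$ | Lower bound | Sufficient for (b), (c) | Sufficient for (a) |
|---|---|---|---|
| Any number | $cs\min\{s,H\}$ | $4sH$ | $40sH\log 2H$ |
| At most two | $cs\min\{s,H/\log 2H\}$ | $4sH$ | $40sH\log 2H$ |
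| At most one | $cs\min\{s,\sqrt H\}$ | $O(s\sqrt H\log^2 2H)$ | $O(s\sqrt H\log^2 2H)$ |

In addition, $s(s+1)/2$ rows always suffice. Thus *the worst-case number of rows for (b) and (c) is $\Theta(s\min\{s,H\})$*. The first lower bound holds even for symmetric positive semidefinite $A$. The last two lines show that the square root comes from determinism, and that sparsity alone does not produce it.

The results have three limitations:

(1) The lower bounds do not apply to the weaker requirement that the projected Jacobi method converge on $S$ alone.

(2) We count whole rows, whose inner products with the basis functions are computed exactly.

(3) The upper bounds are existence results, and the constructions may inspect all $n$ rows.

The closest earlier work is by Kolter [Kol11], who described by a linear matrix inequality the distributions for which $\Pi P$ is nonexpansive on $S$. Carathéodory's theorem reduces a solution of such an inequality to $O(s^2)$ rows. A direct use of the sparsification theorem of Batson, Spielman, and Srivastava [BSS12], with relative accuracy of order $\epsilon$, gives $O(sH^2)$ rows. We know of no better upper bound, and of no lower bound beyond $s$, in earlier work on this question.

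Small sets of representative states have been used under geometric conditions on the basis functions (Tsitsiklis and Van Roy [TsV96], Shariff and Szepesvári [ShS20]), and as starting points of long rollouts (Yin et al. [YHA22]). Statistical lower bounds for projected equations, such as those of Mou, Pananjady, and Wainwright [MPW20], stem from uncertainty about the problem data. There is no such uncertainty here.

Our constructions borrow several standard devices: a basis of maximal volume [AwK08], a determinant potential as in optimal design [Wyn70] and in [YHA22], a ball-growing argument [Awe85], and a difference basis of integers [Lee56].

Section 2 relates the three properties and proves the bound $4sH$. Section 3 gives the lower bounds. Sections 4 and 5 construct contractive distributions for general and for deterministic systems, and Section 6 treats the $\lambda$-methods.

As for notation, a prime denotes transposition, $e$ is the vector of ones, and $\log$ is the natural logarithm. We write $\phi(i)'$ for the $i$th row of $\Phi$, and

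$$\psi(i)=\sum_j a_{ij}\phi(j).$$

The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order. For complex vectors, $\langle u,v\rangle_\xi=\sum_i\xi_i\bar u_iv_i$. The complex span of $S$ is $S_{\mathbb C}$.

## 2. STABLE SAMPLING DISTRIBUTIONS

Let $D=I-A$ and

$$q(v)=\langle v,Dv\rangle_\xi,\qquad v\in S,$$

so that $r'Cr=-q(\Phi r)$. We first relate the three properties, and record what goes wrong when $q$ takes a negative value.

**Proposition 1:** Let $\xi$ be admissible.

(a) If $\xi$ is contractive, then $\Pi T$ is a contraction on $S$ with respect to $\|\cdot\|_\xi$. The latter property implies that $\xi$ is hereditarily stable, which implies that $\xi$ is definite.

(b) If $q(v)<0$ for some $v\in S$, then the projected Jacobi method with the single basis function $v$ diverges from every starting point other than its fixed point. Moreover, $S$ has a basis for which $C$ has an eigenvalue with positive real part.

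**Proof:** (a) Projections do not increase $\|\cdot\|_\xi$, and $\Pi_V=\Pi_V\Pi$ for $V\subset S$. This gives the first two implications. On the line spanned by $v$, the projected matrix is multiplication by $1-q(v)/\|v\|_\xi^2$. Hereditary stability therefore gives $q(v)>0$ for $v\neq0$.

(b) The multiplier just computed exceeds 1. For the second assertion, use a basis $v,\tau v_2,\ldots,\tau v_s$. As $\tau\to0$, the matrix $C$ tends to $\mathrm{diag}(-q(v),0,\ldots,0)$, and the eigenvalues vary continuously. **Q.E.D.**

We will use the following theorem of [BSS12]. If $y_i\in\Re^N$ satisfy $\sum_iy_iy_i'=I$ and $d>1$, there are scalars $c_i\ge0$, at most $\lceil dN\rceil$ of them nonzero, such that

$$I\preceq\sum_ic_iy_iy_i'\preceq\left(\frac{\sqrt d+1}{\sqrt d-1}\right)^2I. \tag{2.1}$$

The next proof shows that relative accuracy of order $\sqrt\epsilon$ is enough for hereditary stability.

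**Proposition 2:** Under Eq. (1.2), there is a contractive distribution with at most $s(s+1)/2$ rows, and a hereditarily stable distribution with at most $4sH$ rows.

**Proof:** Let $\beta\in(\alpha,1)$. Spreading the row deficits of $|A|/\beta$ uniformly gives a positive transition probability matrix $P$ with $|A|\le\beta P$. Let $\pi$ be its invariant distribution. By Jensen's inequality, as in Prop. 1 of [BeY07], we have $\|Ax\|_\pi\le\beta\|x\|_\pi$ for all $x$. Hence

$$\sum_i\pi_i\big(\phi(i)\phi(i)'-\psi(i)\psi(i)'\big)\succ0.$$

By Carathéodory's theorem for cones, this matrix is a nonnegative combination of at most $s(s+1)/2$ of its terms. The normalized coefficients are admissible and contractive.

For the second assertion, note that $(1+\alpha)/(1-\alpha)=2H-1$. Choose $\beta$ close to $\alpha$, and $d$ with

$$\frac{1+\beta}{1-\beta}<d<2H-\frac12.$$

Apply Eq. (2.1) to the space $S+AS$, whose dimension is at most $2s$, in a basis that is orthonormal for $\pi$. After rescaling, we obtain weights $\xi\ge0$ on at most $\lceil2sd\rceil\le4sH$ rows, such that for all $u,v$ in the complex span of $S+AS$,

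$$\big|\langle v,u\rangle_\xi-\langle v,u\rangle_\pi\big|\le\tau\|v\|_\pi\|u\|_\pi,\qquad \tau=\frac{2\sqrt d}{d+1}<\sqrt{1-\beta^2}. \tag{2.2}$$

In particular, $\|\cdot\|_\xi$ is a norm on $S$.

Let $0\ne v\in S_{\mathbb C}$, $|\zeta|\ge1$, and $u=v-Av/\zeta$. Since $\|u-v\|_\pi\le\beta\|v\|_\pi$, we have $u\neq0$ and

$$2\,\mathrm{Re}\langle v,u\rangle_\pi\ge\|u\|_\pi^2+(1-\beta^2)\|v\|_\pi^2\ge2\sqrt{1-\beta^2}\,\|u\|_\pi\|v\|_\pi.$$

Equation (2.2) gives $\mathrm{Re}\langle v,u\rangle_\xi>0$. If $v$ were an eigenvector of some $\Pi_VA$ with eigenvalue $\zeta$, we would have $\langle v,u\rangle_\xi=0$. Thus $\xi$, once normalized, is hereditarily stable. **Q.E.D.**

## 3. LOWER BOUNDS

Throughout this section we assume only that

$$\xi\text{ is admissible},\qquad q(v)\ge0\quad\forall\ v\in S, \tag{3.1}$$

and we omit the subscript $\xi$. The Hermitian form $\langle u,Dv\rangle+\langle Du,v\rangle$ is then positive semidefinite on $S_{\mathbb C}$, so

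$$\big|\langle u,Dv\rangle+\langle Du,v\rangle\big|^2\le4\,\mathrm{Re}\langle u,Du\rangle\,\mathrm{Re}\langle v,Dv\rangle. \tag{3.2}$$

The idea is to take for $u$ a function that changes slowly along the chain, and for $v$ one that changes quickly. Equation (3.2) makes them nearly orthogonal. A subspace can contain many such pairs, and a distribution with small support cannot accommodate all of them.

We will use the identity

$$\sum_{\omega^L=1,\ \omega\ne1}\frac1{|1-\omega|^2}=\frac{L^2-1}{12}. \tag{3.3}$$

**Product Systems**

Consider states $(a,t)$, where $a$ ranges over a finite set of *groups* and $t$ is an integer modulo $L$. Let

$$A=\alpha\,(P_1\otimes R),\qquad S=\{v\mid v(a,t)=F(a)+G(t)\}.$$

Here $P_1$ is a transition probability matrix on the groups, and $R$ is either the averaging matrix $ee'/L$ or the shift $t\mapsto t+1$. The dimension of $S$ is the number of groups plus $L-1$.

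On functions of $a$ alone, $D$ acts as $D_1=I-\alpha P_1$. Let $w_a$ be the probability that $\xi$ gives to group $a$. It is positive by admissibility.

**Proposition 3:** Assume Eq. (3.1) and $\alpha\ge1/2$. Let $U$ be a set of $K$ groups, and let $\Delta\in[\epsilon,1/L]$ and $B>0$ be such that:

(1) $\sum_{a\in U}1/w_a\le BK^2$.

(2) For every complex function $F$ of $a$ that vanishes outside $U$,

$$\mathrm{Re}\langle F,D_1F\rangle\le\Delta\|F\|^2,\qquad\sum_aw_a\big|(D_1F)(a)\big|\le\Delta\|F\|.$$

Then $\xi$ has at least $KL/(13B)$ positive components.

**Proof:** Let $\nu_a$ be the conditional distribution of $t$ given $a$, and let $m_a$ be the size of its support. For each $L$th root of unity $\omega$, put $G_\omega(t)=\omega^t$ and

$$F_\omega(a)=\sum_t\nu_a(t)\omega^t\quad\text{if }a\in U,\qquad F_\omega(a)=0\quad\text{otherwise}.$$

Then $\langle F_\omega,G_\omega\rangle=\|F_\omega\|^2$ and $\|G_\omega\|=1$.

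For $\omega\ne1$ we have $DG_\omega=zG_\omega$, where $z=1$ for the averaging matrix and $z=1-\alpha\omega$ for the shift. In both cases

$$\mathrm{Re}\,z\le\epsilon+|z|^2,\qquad|z|^2\ge|1-\omega|^2/4.$$

Equation (3.2), applied to $F_\omega$ and $G_\omega$, and condition (2) give

$$|z|\,\|F_\omega\|\le\Delta+2\sqrt{\Delta\,\mathrm{Re}\,z}.$$

Since $\epsilon\le\Delta$, it follows that

$$\|F_\omega\|^2\le\frac{2\Delta^2+8\Delta\,\mathrm{Re}\,z}{|z|^2}\le8\Delta+\frac{40\Delta^2}{|1-\omega|^2}.$$

We sum over $\omega$, using $\|F_1\|\le1$, Eq. (3.3), and $\Delta L\le1$. By Parseval's identity,

$$L\sum_{a\in U}\frac{w_a}{m_a}\le L\sum_{a\in U}w_a\sum_t\nu_a(t)^2=\sum_\omega\|F_\omega\|^2\le13.$$

Hölder's inequality now yields

$$K^3\le\Big(\sum_{a\in U}\frac{w_a}{m_a}\Big)\Big(\sum_{a\in U}\frac1{w_a}\Big)\Big(\sum_{a\in U}m_a\Big)\le\frac{13BK^2}{L}\sum_{a\in U}m_a.$$

**Q.E.D.**

Condition (1) prevents $\xi$ from giving negligible weight to most groups. In the next two examples, $P_1$ is chosen so that both conditions follow from Eq. (3.1).

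**Example 1: (A Symmetric System)**

Let $5L\le H$. Take $K$ groups, all in $U$, and

$$R=ee'/L,\qquad P_1=(1-p)I+p\,ee'/K,\qquad p=\epsilon/\alpha.$$

The matrix $A$ is symmetric and positive semidefinite. With $h(a)=1/(Kw_a)$, we have

$$D_1F=\epsilon\big(2F-\langle h,F\rangle e\big).$$

Thus Eq. (3.1) gives $\langle e,F\rangle\langle h,F\rangle\le2\|F\|^2$ for real $F$. Put $x=\|h\|$ and $F=e+h/x$. Since $\|e\|=\langle e,h\rangle=1$, we obtain

$$(1+1/x)(1+x)\le4(1+1/x).$$

Hence $\|h\|\le3$, which is condition (1) with $B=9$. It also follows that $\|D_1F\|\le5\epsilon\|F\|$, which gives condition (2) with $\Delta=5\epsilon$.

Therefore $\xi$ must use at least $KL/117$ of the $KL$ rows, although $S$ has dimension only $K+L-1$.

**Example 2: (Two Nonzero Components per Row)**

Let $k\ge1$, $K=2^k$, $66kL\le H$, and $p=k\epsilon$. Let $R$ be the shift. The groups are the binary words $a=a_1\cdots a_k$, which form $U$, and one *relay* $a^*$ for each word.

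Under $P_1$, a word $a$ stays in place with probability $1-p$ and moves to $a^*$ with probability $p$. The relay $a^*$ moves to $a_2\cdots a_k0$ or $a_2\cdots a_k1$, with probability $1/2$ each. Every row of $A$ has two nonzero components, and $S$ has dimension $2K+L-1$.

We first verify condition (2). Let $\delta=\epsilon+\alpha p\le2k\epsilon$. If a relay $y$ leads to a word $a$, Eq. (3.2), applied to the indicators of these two groups, gives

$$(\alpha w_y/2)^2\le4\delta w_aw_y.$$

Thus $\alpha w_y/2\le16\delta w_a$. Each word is reached from exactly two relays. If $F$ vanishes outside $U$, then $D_1F=\delta F$ on $U$, so

$$\langle F,D_1F\rangle=\delta\|F\|^2,\qquad\sum_aw_a\big|(D_1F)(a)\big|\le33\delta\sum_{a\in U}w_a|F(a)|\le33\delta\|F\|.$$

Condition (2) therefore holds with $\Delta=66k\epsilon$.

To verify condition (1), let $\theta=\alpha/(1+\epsilon)$ and

$$Y=\epsilon(\epsilon I+D_1)^{-1}=\frac{1-\theta}2\sum_{j=0}^\infty\theta^jP_1^j.$$

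By Eq. (3.1), $\langle F,(\epsilon I+D_1)F\rangle\ge\epsilon\|F\|^2$ for real $F$, so $\|YF\|\le\|F\|$.

We bound the components of $Y$ from below by summing over paths, with a factor $\theta$ per transition. A stay at a word has total weight $\tau=1/(1-\theta(1-p))$. A passage from a word through its relay to the next word has total weight $\kappa=\theta^2p\tau$. After $k$ or more passages, the word is uniformly distributed, independently of their durations. A start at a relay costs one more factor $\theta$. Hence for every group $y$ and word $a$,

$$Y_{ya}\ge\frac{1-\theta}2\cdot\frac{\theta\tau}{K}\sum_{j\ge k}\kappa^j=\frac{\theta\kappa^k}{2(1+\theta p)K}.$$

We have $\theta\ge1/3$ and

$$\frac1\kappa=\Big(1+\frac{2\epsilon}\alpha\Big)\Big(1+\frac2{\alpha k}\Big)\le\Big(1+\frac4k\Big)^2.$$

Thus $Y_{ya}\ge c_0/K$, where $c_0=\exp(-8)/12$.

Now let $F(a)=1/w_a$ on $U$ and $F=0$ elsewhere, and put $X=\sum_{a\in U}1/w_a$. Then $c_0X/K\le\|YF\|\le\|F\|=\sqrt X$. This is condition (1) with $B=c_0^{-2}$, so $\xi$ must use at least $c_0^2KL/13$ rows.

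**A Cyclic System**

For a deterministic chain, we apply Eq. (3.2) directly to pairs of eigenvectors.

**Example 3: (One Nonzero Component per Row)**

Let $k\ge2$ and $n=k^2\le H$. The states are the integers modulo $n$, and $(Av)(t)=\alpha v(t+1)$. Let $\omega=\exp(2\pi\sqrt{-1}/n)$ and $\chi_j(t)=\omega^{jt}$. Let $S$ consist of the real vectors in the span of those $\chi_j$ for which $|j|<k$ or $k$ divides $j$. Its dimension is at most $3k$.

We have $D\chi_j=z_j\chi_j$, where $z_j=1-\alpha\omega^j$. Put $\hat\xi(d)=\sum_t\xi_t\omega^{dt}$. Since $|z_l+\bar z_j|\ge|z_l-z_j|$, Eq. (3.2) gives, for $\chi_j,\chi_l\in S_{\mathbb C}$,

$$\alpha^2|1-\omega^{l-j}|^2\,|\hat\xi(l-j)|^2\le4\,\mathrm{Re}\,z_j\,\mathrm{Re}\,z_l.$$

Every $d$ with $0<|d|\le n/2$ can be written as $l-j$, where $k$ divides $l$, $|l|\le|d|$, and $|j|<k$. From $\mathrm{Re}\,z_j=\epsilon+\alpha|1-\omega^j|^2/2$ we obtain

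$$\mathrm{Re}\,z_j\le\frac{1+2\pi^2}n\le\frac{21}n,\qquad\mathrm{Re}\,z_l\le\frac1n+\frac{|1-\omega^d|^2}2.$$

Consequently,

$$|\hat\xi(d)|^2\le\frac{84}{\alpha^2n}\left(\frac1{n|1-\omega^d|^2}+\frac12\right).$$

We sum over the residues $d$ and use Eq. (3.3):

$$n\sum_t\xi_t^2=\sum_d|\hat\xi(d)|^2\le1+49/\alpha^2\le197.$$

By the Cauchy-Schwarz inequality, $\xi$ must use at least $k^2/197$ rows.

We now collect the three examples.

**Proposition 4:** There is an absolute constant $c>0$ with the following property. For every $s\ge1$ and $\alpha\in(0,1)$, and in each case below, there are a transition probability matrix $P$ and an $s$-dimensional subspace $S$ such that, for $A=\alpha P$, every $\xi$ satisfying Eq. (3.1) uses at least the stated number of rows:

(a) $cs\min\{s,H\}$, with $P$ symmetric and positive semidefinite.

(b) $cs\min\{s,H/\log2H\}$, with at most two nonzero components in each row of $P$.

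(c) $cs\min\{s,\sqrt H\}$, with $P$ a permutation matrix.

**Proof:** Admissibility alone requires $s$ rows, so in each case we may assume that the minimum exceeds a large absolute constant.

For (a), use Example 1 with $L=\min\{\lceil s/2\rceil,\lfloor H/5\rfloor\}$ and $K=s+1-L$.

For (b) and (c), take a direct sum of copies of an example. Bring the dimension up to $s$ by adding absorbing states, each with its own indicator as a basis function. If $\xi$ satisfies Eq. (3.1), so does its normalized restriction to each copy, and the lower bounds add.

For (b), let $K=2^k$ be the largest power of 2 not exceeding $\min\{s/3,H\}$. Use $\lfloor s/(3K)\rfloor$ copies of Example 2, with $L=\min\{K,\lfloor H/(66k)\rfloor\}$. The total is at least a constant times $sL$.

For (c), let $k=\lfloor\min\{s/3,\sqrt H\}\rfloor$ and use $\lfloor s/(3k)\rfloor$ copies of Example 3. The total is at least a constant times $sk$. **Q.E.D.**

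With fewer rows, every admissible distribution exhibits the instabilities of Prop. 1(b). This holds however the rows are generated and however they are weighted.

## 4. CONSTRUCTION OF CONTRACTIVE DISTRIBUTIONS

The distribution obtained from Eq. (2.2) may distort norms by a relative amount of order $\sqrt\epsilon$, while the margin of contraction is only $\epsilon$. To obtain a contractive distribution, we instead choose rows in succession, so that the term $\phi(j)\phi(j)'$ of a new row compensates for the term $\psi(i)\psi(i)'$ of an earlier one.

In this section and the next, choose $s$ rows of $\Phi$ whose determinant has maximal absolute value, and call them the *initial rows*. Change the basis of $S$ so that they form the identity matrix. By the Cauchy-Binet formula, any list $i_1,\ldots,i_N$ with $N\ge s$, repetitions allowed, satisfies

$$\det\sum_{k=1}^N\phi(i_k)\phi(i_k)'\le\binom Ns\le\left(\frac{3N}s\right)^s. \tag{4.1}$$

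**Proposition 5:** Under Eq. (1.2), there is a list of at most $40sH\log2H$ rows whose empirical distribution $\xi$ is admissible and satisfies

$$\|Av\|_\xi\le\sqrt\alpha\,\|v\|_\xi,\qquad\forall\ v\in S. \tag{4.2}$$

**Proof:** We maintain a list whose entries are marked open or closed, and a positive definite matrix

$$M=\sum_{\text{all entries}}\phi(i)\phi(i)'-\frac1\alpha\sum_{\text{closed entries}}\psi(i)\psi(i)'.$$

At the start, the list consists of the initial rows, all open, and $M=I$.

Select an open entry $i$, and put $y=\psi(i)/\sqrt\alpha$ and $\ell=y'M^{-1}y$. By Eq. (1.2) and the triangle inequality, for every norm on $\Re^s$ there is an index $j$ with

$$\|\phi(j)\|^2\ge\|y\|^2/\alpha. \tag{4.3}$$

There are three cases.

(1) If $\ell\le1/4$, close the entry. The determinant of $M$ is multiplied by $1-\ell\ge3/4$.

(2) If $1/4<\ell<1$, close the entry, and append as an open entry the index $j$ given by Eq. (4.3) for the norm defined by $(M-yy')^{-1}$. Since $y'(M-yy')^{-1}y=\ell/(1-\ell)$, the determinant is multiplied by at least

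$$(1-\ell)\left(1+\frac\ell{\alpha(1-\ell)}\right)\ge1+\frac\epsilon4.$$

(3) If $\ell\ge1$, leave the entry open, and append as an open entry the index $j$ given by Eq. (4.3) for the norm defined by $M^{-1}$. The determinant is at least doubled.

In each case $M$ stays positive definite. Let $o$ be the number of open entries. The quantity $(3/4)^o\det M$ never decreases, and it grows by a factor of at least $1+\epsilon/4$ whenever an entry is appended. When the list has length $N=xs$, Eq. (4.1) gives

$$(3/4)^s(1+\epsilon/4)^{N-s}\le(3x)^s.$$

Since $\log(1+\epsilon/4)\ge\epsilon/5$, we obtain

$$\frac{x-1}{5H}\le\log4x. \tag{4.4}$$

Put $g=\log2H$, so $g>\log 2$. At $x=40Hg$, the left side of Eq. (4.4) is at least $8g-0.2$, while the right side is $\log80+g+\log g\le3.4+2g$. Thus Eq. (4.4) fails at this point. It also fails beyond it, since the difference of its two sides increases for $x>5H$.

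Only finitely many entries can therefore be appended, and the process ends with all entries closed. At that time, $M\succ0$ gives admissibility and Eq. (4.2). **Q.E.D.**

The list gives an equation of exactly the form (2.9) of [BeY07], with equal weights. Its solution $\Phi r^*$ also obeys an error bound that does not involve $n$. If $x^*$ solves Eq. (1.1) and $v\in S$, then Eq. (4.2) gives

$$\|\Phi r^*-v\|_\xi\le\frac{\|T(v)-v\|_\xi}{1-\sqrt\alpha}\le4H\|x^*-v\|_\infty.$$

## 5. DETERMINISTIC SYSTEMS

Suppose now that row $i$ of $A$ vanishes outside a single column $\sigma(i)$. Define

$$Z_i=\phi(i)\phi(i)'-\alpha\,\phi(\sigma(i))\phi(\sigma(i))'.$$

If $\sum_i\xi_iZ_i\succ0$, then $\xi$ is admissible and satisfies Eq. (4.2), because $|(Av)_i|\le\alpha|v_{\sigma(i)}|$.

The matrices $Z_i$ nearly telescope along a trajectory. Suppose that a trajectory of length $L$ spans $k$ dimensions. We can keep all its rows, or replace them by $O(k^2)$ rows using Carathéodory's theorem. The cheaper choice costs $O(\sqrt L)$ rows per dimension.

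The difficulty is that a trajectory may have many small components, too large to ignore and too small to be useful. We overcome it by selecting the weight of the trajectory.

Let $\gamma=(1+\alpha)/2$. Fix an integer $L\ge\max\{8,H\}$ such that $\gamma^LW\le1$, where

$$\Lambda=36L^4,\qquad J=\lceil\log_2(L+1)\rceil,\qquad W=\Lambda^{2J}.$$

Since $\log W=O(\log^2L)$ and $\gamma^L\le\exp(-L/(2H))$, we can take $L=O(H\log^22H)$.

**Proposition 6:** Let $M\succ0$, and let $i_0$ satisfy $\phi(i_0)'M^{-1}\phi(i_0)>1/2$. Put $i_{t+1}=\sigma(i_t)$ and $u_t=\phi(i_t)$. There are an integer $k\ge1$, weights $\eta_0,\ldots,\eta_{L-1}\ge0$ of which at most $2k\sqrt L$ are nonzero, and a matrix $M^+\succ0$, such that

$$M^+\preceq M-u_0u_0'+\sum_{t=0}^{L-1}\eta_tZ_{i_t}+u_Lu_L', \tag{5.1}$$

$$M^+\preceq M+W\sum_{t=0}^Lu_tu_t',\qquad\det M^+\ge L^k\det M. \tag{5.2}$$

**Proof:** By a change of coordinates, assume $M=I$. Let $\Gamma=\sum_{t=0}^L\gamma^tu_tu_t'$. Since $\gamma-\alpha=\epsilon/2$,

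$$\sum_{t=0}^{L-1}\gamma^tZ_{i_t}+\gamma^Lu_Lu_L'=u_0u_0'+\frac\epsilon2\sum_{t=1}^L\gamma^{t-1}u_tu_t'\succeq\frac\epsilon2\Gamma. \tag{5.3}$$

We first select the weight. Let $N_p$ be the number of eigenvalues of $\Gamma$ that exceed $\Lambda^{-2p}/2$. Then $N_0\ge1$ and $N_J\le L+1\le2^J$, so $N_{p+1}\le2N_p$ for some $p<J$. Put $k=N_p$ and $w=2\Lambda^{2p+1}$.

We have $8H\le w\le W$. The matrix $w\Gamma$ has $k$ eigenvalues greater than $\Lambda$, and at most $2k$ eigenvalues greater than $1/\Lambda$. Let $V$ be the span of the eigenvectors for the latter eigenvalues.

We next discard rows. The quadratic forms on $V$ make up a space of dimension at most $k(2k+1)$. By Carathéodory's theorem, there are $c_0,\ldots,c_{L-1}\ge0$, with sum $L$, such that

$$E=w\sum_{t=0}^{L-1}(c_t-1)\gamma^tZ_{i_t}$$

satisfies $y'Ey=0$ for all $y\in V$, and the number of nonzero $c_t$ is at most

$$\min\{k(2k+1)+1,\,L\}\le\min\{4k^2,L\}\le2k\sqrt L.$$

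Set $\eta_t=wc_t\gamma^t$.

To bound the error $E$, write $|x|_*^2=w\,x'\Gamma x$. With $c_{-1}=c_L=1$, the coefficient of $w\gamma^tu_tu_t'$ in $E$ is

$$(c_t-1)-\frac\alpha\gamma(c_{t-1}-1),$$

which lies in $[-L,L]$. Hence $|x'E\tilde x|\le L|x|_*|\tilde x|_*$ for all $x,\tilde x$. Decompose $x=y+z$, where $y\in V$ and $z\perp V$. Then $|x|_*^2=|y|_*^2+|z|_*^2$, and since $1/\epsilon\le L$,

$$x'Ex\ge-2L|y|_*|z|_*-L|z|_*^2\ge-\frac\epsilon8|y|_*^2-9L^3|z|_*^2.$$

We also have $w\gamma^L\le1$ and $u_0u_0'\preceq(\epsilon/8)w\Gamma$. Combining these facts with Eq. (5.3), we see that the quadratic form of the right side of Eq. (5.1) is at least

$$x'x+\frac\epsilon4|y|_*^2-9L^3|z|_*^2.$$

Let $M^+$ be the matrix of this last form. Equation (5.1) and the first part of Eq. (5.2) hold.

An eigenvalue $\mu$ of $w\Gamma$ gives the eigenvalue $1+\epsilon\mu/4$ of $M^+$ if $\mu>1/\Lambda$, and the eigenvalue $1-9L^3\mu\ge1-1/(4L)$ otherwise. Thus $M^+\succ0$. At least $k$ of its eigenvalues exceed $\epsilon\Lambda/4\ge9L^3$, and at most $L+1$ are below 1. Therefore

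$$\det M^+\ge(9L^3)^k\left(1-\frac{L+1}{4L}\right)\ge L^k.$$

**Q.E.D.**

**Proposition 7:** Assume Eq. (1.2), and that each row of $A$ has at most one nonzero component. Then there is an admissible distribution that satisfies Eq. (4.2) and uses $O(s\sqrt H\log^22H)$ rows. The implied constant is absolute.

**Proof:** We maintain weights $\xi\ge0$, a list $\mathcal O$ of indices, and a matrix $M$ such that

$$0\prec M\preceq\sum_i\xi_iZ_i+\sum_{j\in\mathcal O}\phi(j)\phi(j)'. \tag{5.4}$$

At the start, $\xi=0$, the list $\mathcal O$ consists of the initial rows, and $M=I$.

Select $i_0\in\mathcal O$. If $\phi(i_0)'M^{-1}\phi(i_0)\le1/2$, delete this entry from $\mathcal O$ and subtract $\phi(i_0)\phi(i_0)'$ from $M$. This multiplies $\det M$ by at least $1/2$, and happens at most $s$ times.

Otherwise apply Prop. 6. Replace $M$ by $M^+$, add each $\eta_t$ to $\xi_{i_t}$, and replace the entry $i_0$ of $\mathcal O$ by $i_L$. Both kinds of step preserve Eq. (5.4).

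Let $xs$ be the sum of the integers $k$ produced so far. Proposition 6 has been applied at most $xs$ times, so Eqs. (4.1) and (5.2) give

$$2^{-s}L^{xs}\le\det M\le\Big(3W\big(1+x(L+1)\big)\Big)^s.$$

If $x\ge1$, this implies $L^x\le12WLx$. Since $\log x\le(x\log L)/2$, we obtain

$$x\le\frac{2\log(12WL)}{\log L}=O(\log2H).$$

The process therefore ends, with $\mathcal O$ empty and $\sum_i\xi_iZ_i\succ0$. The number of rows used is at most $2xs\sqrt L=O(s\sqrt H\log^22H)$. It remains to normalize $\xi$. **Q.E.D.**

The same distribution serves for the nonlinear mapping $T(x)=Af(x)+b$ of Section 7 of [BeY07], where $f$ acts componentwise and is nonexpansive. Indeed, $|T(u)_i-T(v)_i|\le\alpha|u_{\sigma(i)}-v_{\sigma(i)}|$. Hence $\Pi T$ is a contraction on $S$ with modulus $\sqrt\alpha$, simultaneously for all such $f$ and all $b$.

## 6. MULTISTEP VERSIONS

For $\lambda\in[0,1)$, the $\lambda$-methods of [BeY07] replace $A$ by

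$$A^{(\lambda)}=(1-\lambda)\sum_{l=0}^\infty\lambda^lA^{l+1}.$$

The support of $\xi$ now counts the states at which multistep sums begin. Let

$$\alpha_\lambda=\frac{\alpha(1-\lambda)}{1-\alpha\lambda},\qquad H_\lambda=\frac1{1-\alpha_\lambda}=1+\alpha(1-\lambda)H.$$

**Proposition 8:** In the worst case over matrices $A$ satisfying Eq. (1.2) and $s$-dimensional subspaces, the smallest support of a distribution that is hereditarily stable for $A^{(\lambda)}$ is $\Theta(s\min\{s,H_\lambda\})$. The same holds for definite distributions, and the constants are absolute.

**Proof:** The absolute row sums of $A^{(\lambda)}$ are at most $\alpha_\lambda$, so Prop. 2 gives the upper bound.

For the lower bound, we may assume $H_\lambda\ge5$. Consider the matrix of Example 1 with an arbitrary $p\in[0,1]$. It equals $\alpha E_0+\alpha(1-p)E_1$, where $E_0$ and $E_1$ are the unweighted orthogonal projections on the constants and on the zero-mean functions of $a$. Hence

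$$A^{(\lambda)}=\alpha_\lambda E_0+g\big(\alpha(1-p)\big)E_1,\qquad g(z)=\frac{(1-\lambda)z}{1-\lambda z}.$$

Since $g$ maps $[0,\alpha]$ onto $[0,\alpha_\lambda]$, we can choose $p$ so that the coefficient of $E_1$ is $2\alpha_\lambda-1$. Then $A^{(\lambda)}$ is the matrix of Example 1 for the discount factor $\alpha_\lambda$, and the proof of Prop. 4(a) applies. **Q.E.D.**

Thus a guarantee of $O(s)$ starting states, uniformly in $s$, is available exactly when $\alpha(1-\lambda)=O(1-\alpha)$.

## 7. CONCLUSIONS

We have determined how far the stability guarantees of [BeY07] survive when the projection weights are confined to few rows. Under the row sum condition (1.2), hereditary stability and negative definiteness cost $\Theta(\min\{s,H\})$ rows per basis function in the worst case. Contraction in the projection norm costs at most a further factor $O(\log2H)$. For deterministic systems, the horizon is replaced by its square root, up to logarithmic factors.

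We do not know whether the logarithmic factors are necessary. It also remains open how many rows are needed if the projected Jacobi method has to converge only on $S$ itself. Our upper bounds apply to that question, but our examples do not settle it, because their subspaces are invariant under $A$.
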